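# Approximation Guarantees for Graph Clustering under Graph Induced Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair variants of spectral clustering are known to work on graphs drawn from planted models. On other inputs they guarantee neither a small cut nor fair clusters. We prove worst-case guarantees for the individual-level representation constraint of Gupta and Dukkipati, with no assumption on the similarity graph. Suppose that each of the $N$ nodes is represented by a constant fraction of the population, and that some fair partition into $K$ clusters cuts a fraction $\phi$ of the edges. For fixed $K$ and $\epsilon$, we find in polynomial time a partition that is fair up to $\epsilon$ for *every* node and cuts a fraction $O(\min\{\sqrt{\phi\ln K},\ \phi\sqrt{\ln N}\})$. These are the Cheeger and Arora–Rao–Vazirani bounds familiar from partitioning without fairness constraints, and the constant in the first is absolute. We also give guarantees for sparse representation graphs, and lower bounds showing that our dependence on the representation graph cannot be removed. The main tool is a branching procedure that replaces the Lasserre hierarchy in global correlation rounding. It enforces polynomially many linear constraints in polynomial time.

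## 1 Introduction

Suppose a city divides its residents into a few consultation panels by clustering a graph of their interactions. Each resident trusts certain people to speak for her and wants them spread over all panels. A clustering that only minimizes the number of severed ties may put them all on one panel. Kleindessner et al. [17] adapted spectral clustering to such requirements for a few protected groups. Gupta and Dukkipati [12] extended the method so that every individual has her own requirement. Both papers prove consistency under a planted partition model, and both point out that their relaxation guarantees nothing on a general graph. In this paper, we ask whether fair clusters with a small cut can be found efficiently whenever they exist.

**Informal problem description:** We are given an arbitrary *similarity graph* $\mathcal G$ and a *representation graph* $\mathcal R$ on the same nodes. A partition with prescribed cluster sizes is fair if it divides the $\mathcal R$-neighbors of each node in proportion to those sizes. We want a nearly fair partition whose cut in $\mathcal G$ is comparable to that of the best fair partition.

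**Contributions and results:** *First*, in Section 3.2, we give a procedure that finds a weakly correlated solution of a semidefinite relaxation without using a hierarchy. Rounding this solution preserves $m$ linear statistics at once. The running time is polynomial in $m$, times a fixed polynomial in $N$.

*Second*, we use it to prove our main result, Theorem 4.1. For dense representation graphs, all $N$ individual constraints can be met up to $\epsilon$ in polynomial time, with the two cut bounds stated in the abstract. To our knowledge, no worst-case guarantee was previously known for this constraint.

*Third*, we treat sparse representation graphs. The same cut bounds hold with fairness for almost all nodes, in time exponential only in the number of large eigenvalues of $\mathcal R$ (Theorem 4.2). For two clusters and any $\mathcal R$ at all, they hold in polynomial time with average balance at least $0.4$ (Theorem 4.3).

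*Fourth*, we show that these distinctions are necessary. In particular, under Gap-ETH, the complexity of treating every node fairly is $N^{\Theta(\kappa)}$, where $\kappa$ is an effective number of protected groups (Theorems 4.4 and 4.5).

**Related work:** Proportional fairness in clustering goes back to Chierichetti et al. [9]. For graph cuts, Li, Wang and Merchant [21] give a spectral heuristic. Inamdar et al. [14] solve approximately fair bisection in time that is fixed-parameter tractable in the cut size and the number of groups. Dinitz et al. [10] apply Räcke's trees [22] to cut problems with group covering constraints. Without fairness, the benchmarks are the $O(\sqrt{\ln N})$ approximation for balanced separators [4] and the higher-order Cheeger inequalities [19, 20].

Making a semidefinite solution weakly correlated before rounding it is an idea of Barak, Raghavendra and Steurer [5] and of Raghavendra and Tan [24]. The latter obtain a Cheeger-type bound for bisection, and our rounding extends theirs. Both works condition a Lasserre solution, and Guruswami and Sinop [13] show how to speed up such algorithms. The closest work to ours is that of Abbasi-Zadeh et al. [1]. They approximate Max-Cut under $m$ cardinality constraints in time $N^{\mathrm{poly}(\ln m/\epsilon)}$, which is quasi-polynomial when every node has a constraint. Corollary 4.2 makes this polynomial.

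Our branching step combines subspace enumeration [3, 18] with the optimality condition for determinant maximization [15]. Our last step is a cut improvement in the spirit of [2], using the linear program of [16]. The lower bounds follow the use of set splitting for discrepancy in [8].

**Notation:** Write $[n]=\{1,\dots,n\}$. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected, with $\mathcal V=[N]$. We identify a partition $\mathcal C_1,\dots,\mathcal C_K$, where $K\ge2$, with its labelling $x:\mathcal V\to[K]$. Its *cut* is the number of edges whose ends have different labels. The graph $\mathcal R$ has a symmetric $0/1$ adjacency matrix $R$, with self-loops allowed, and degrees $d_i\ge1$. For a probability vector $\mu$ on $\mathcal V$, put $\mu(S)=\sum_{j\in S}\mu_j$ and $\langle f,g\rangle_\mu=\sum_j\mu_jf_jg_j$. The letter $C$ denotes absolute constants, and $\Phi$ is the standard normal distribution function.

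## 2 Semidefinite relaxation and threshold rounding

The standard relaxation of a labelling consists of a unit vector $v_0$ and vectors $v_{jk}$, for $j\in\mathcal V$ and $k\in[K]$, such that

$$\sum_kv_{jk}=v_0,\qquad \langle v_{jk},v_{jl}\rangle=0\ \ (k\ne l),\qquad \langle v_{ik},v_{jl}\rangle\ge0,$$

and such that

$$\Delta(i,j)=\frac12\sum_k\|v_{ik}-v_{jk}\|^2=1-\sum_k\langle v_{ik},v_{jk}\rangle$$

obeys the triangle inequality. We record a solution as a *point* $(y,X)$, where $y_{jk}=\langle v_0,v_{jk}\rangle=\|v_{jk}\|^2$ and $X_{ik,jl}=\langle v_{ik},v_{jl}\rangle$. The points form a compact convex set, and $\sum_ky_{jk}=1$ for every $j$. We write $y_{\cdot k}$ for the vector $(y_{jk})_j$.

A labelling $x$ gives an *integral point* by setting $v_{jk}=v_0$ if $x_j=k$ and $v_{jk}=0$ otherwise. At such a point $X=yy^\top$, and $\Delta(i,j)$ is the indicator of $x_i\neq x_j$.

To round a point, let $u_{jk}=v_{jk}-y_{jk}v_0$, so that $\|u_{jk}\|^2=y_{jk}(1-y_{jk})$. Let $\bar u_{jk}=u_{jk}/\|u_{jk}\|$, or any unit vector if $u_{jk}=0$. With the convention $0/0=0$, put

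$$r_{jk}=\sum_{l\ge k}y_{jl},\qquad p_{jk}=\frac{y_{jk}}{r_{jk}},\qquad\theta_{jk}=\Phi^{-1}(p_{jk})\in[-\infty,\infty].$$

*Threshold rounding* draws independent standard Gaussian vectors $g_1,\dots,g_K$ and sets

$$x_j=\min\{k:\ \langle g_k,\bar u_{jk}\rangle\le\theta_{jk}\}.\tag{1}$$

Node $j$ passes its tests independently, with probabilities $p_{jk}$. Hence $\mathrm P(x_j\ge k)=r_{jk}$ and $\mathrm P(x_j=k)=y_{jk}$. For $K=2$, this is the rounding of [24].

Correct marginals do not make a single sample fair. If $\mathcal G$ consists of three equal disjoint cliques, there is a point with all marginals $1/2$ and with $\Delta=0$ on every edge. Yet no labelling with cut zero is close to a bisection. We therefore need a point whose correlations are weak.

## 3 Representation constraint and representation-aware spectral branching

### 3.1 Representation constraint

Let $a_0$ be the uniform distribution on $\mathcal V$. For $i\in[N]$, let $a_{ij}=R_{ij}/d_i$. Thus $a_i(\mathcal C_k)$ is the share of the representatives of node $i$ that lie in cluster $k$. Fix target proportions $\pi_1,\dots,\pi_K$ with sum one.

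**Definition 3.1 ($\beta$-fair partition).** A partition is *$\beta$-fair* if $|a_s(\mathcal C_k)-\pi_k|\le\beta$ for all $0\le s\le N$ and $k\in[K]$.

For $\beta=0$, this is the representation constraint of [12] with cluster sizes $\pi_kN$. We fix $\beta\ge0$, assume that a $\beta$-fair partition exists, and write $\mathrm{OPT}$ for the least cut of one. The *balance* [12] and the *violation* of node $i$ are

$$\rho_i=\frac{\min_ka_i(\mathcal C_k)}{\max_ka_i(\mathcal C_k)},\qquad \mathrm{viol}_i=\max_k\big(|a_i(\mathcal C_k)-\pi_k|-\beta\big)_+.$$

Let $\mathcal K(W)$ be the set of points satisfying

$$\sum_{ij\in\mathcal E}\Delta(i,j)\le W,\qquad\Big\|\sum_ja_{sj}v_{jk}-\pi_kv_0\Big\|^2\le\beta^2\quad\text{for all }s,k.\tag{2}$$

These constraints are linear in $(y,X)$, and $\mathcal K(\mathrm{OPT})$ contains an integral point. For $\beta=0$, the second family is the vector form of the null space condition in [12]. Taking inner products with $v_0$ gives

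$$|\langle a_s,y_{\cdot k}\rangle-\pi_k|\le\beta.\tag{3}$$

### 3.2 Representation-aware spectral branching (RepSB)

Fix a positive probability vector $\mu$ on $\mathcal V$, and let $D$ be the diagonal matrix with $D_{jk,jk}=\mu_j$. The *covariance* of a point is

$$\Sigma=D^{1/2}(X-yy^\top)D^{1/2}.$$

It is the Gram matrix of the vectors $\sqrt{\mu_j}\,u_{jk}$, so $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$. Given $\tau,\delta\in(0,1/2)$, call a point *flat* if the eigenvalues of $\Sigma$ that exceed $\tau$ sum to at most $\delta$.

Flatness is not a convex condition. The next procedure finds a flat point in any set $\mathcal K$ of points that is defined by linear constraints and contains an integral point.

> **Algorithm 1: Branch($\mathcal K$)**
> 1. If $\mathcal K$ is empty, report failure.
> 2. Find a point of $\mathcal K$ that maximizes the concave function $\ln\det(\tau I+\Sigma)$. If it is flat, return it.
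> 3. Let $P$ project onto the eigenvectors of its covariance with eigenvalue above $\delta\tau/8$.
> 4. For each $z$ in a $\sqrt{\delta/8}$-net of the unit ball of $\mathrm{range}(P)$, call Branch($\mathcal K_z$), where
> $$\mathcal K_z=\{(y,X)\in\mathcal K:\ \operatorname{tr}(P\Sigma)+\|PD^{1/2}y-z\|^2\le\delta/8\}.$$
> 5. Return the first point found, or report failure if there is none.

The constraint in Step 4 is linear in $(y,X)$, because the terms quadratic in $y$ cancel.

**Lemma 3.1.** *Algorithm 1 makes at most $\exp(O(\tau^{-1}\delta^{-2}\ln(1/\delta)))$ calls. If $\mathcal K$ contains an integral point, it returns a flat point of $\mathcal K$.*

The full algorithm rounds a flat point and then improves the cut by moving a few nodes.

> **Algorithm 2: RepSB**
> 1. **Input:** $\mathcal G,\mathcal R,\pi,\beta$, the weights $\mu$, an integer $m\ge1$, and an accuracy $\eta\in(0,1)$.
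> 2. Set $\gamma=\eta^2/(10^4K)$, $\delta=\gamma^4$ and $\tau=\gamma^4/(2\ln(200mK))$.
> 3. Run Branch($\mathcal K(W)$) for $W=0,1,2,\dots$ until it returns a point $(y,X)$.
> 4. Draw a labelling $x$ from this point by (1).
> 5. Over probability vectors $z_j\in\mathbb R^K$, minimize $\frac12\sum_{ij\in\mathcal E}\|z_i-z_j\|_1$ subject to $\sum_j\mu_j(1-z_{j,x_j})\le100\gamma$.
> 6. For $\vartheta\in[1/2,3/4]$, put node $j$ in the cluster $k$ with $z_{jk}>\vartheta$, or in cluster $1$ if there is none.
> 7. **Return:** the partition with the least cut over all $\vartheta$.

**Remark 1 (Choice of objective).** Step 2 of Algorithm 1 selects the most spread out point of $\mathcal K$. Outside its leading eigenvectors, no other point can have much more variance than it has. Guessing the coordinates along those eigenvectors therefore lowers the largest variance in the *whole* feasible set, whichever guess is made. This is why no hierarchy is needed.

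**Remark 2 (Computational complexity).** As is customary, we treat convex programs as solved exactly and real arithmetic as exact. Each program here has $O(N^2K^2)$ variables. The depth of the recursion does not depend on $m$, and $1/\tau$ grows only like $\ln m$. Lemma 3.1 thus gives running time $(2m)^{\mathrm{poly}(K/\eta)}N^{O(1)}$.

## 4 Analysis

### 4.1 Parameters of the representation graph

The *effective number of groups* of $\mathcal R$ is

$$\kappa=\sum_{j\in\mathcal V}\ \max_{0\le s\le N}a_{sj}.$$

If $\mathcal R$ is a disjoint union of $h$ cliques with self-loops, which is the setting of [17], then $\kappa=h$. If $\mathcal R$ is $d$-regular, then $\kappa=N/d$. In general, $1\le\kappa\le N/\min_id_i$. Let $m_{\mathcal R}\le N+1$ be the number of distinct vectors among $a_0,\dots,a_N$.

The *threshold rank* $\operatorname{rank}_\epsilon(\mathcal R)$ is the number of eigenvalues of the matrix $(a_{ij})_{i,j\in[N]}$ with absolute value above $\epsilon$. It can be small even when $\mathcal R$ is sparse. For example, it equals one for a sufficiently good expander.

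### 4.2 Approximation results

Say that a partition is *$\Lambda$-good* if its cut is at most

$$\min\Big\{C\sqrt{\mathrm{OPT}\cdot|\mathcal E|\cdot\ln K},\ \ \Lambda\sqrt{\ln N}\cdot\mathrm{OPT}\Big\}.\tag{4}$$

In all results, $\mathcal G$ is arbitrary, $\epsilon\in(0,1/2)$, and the algorithms succeed with probability at least $1/2$. Repetition increases this probability.

**Theorem 4.1 (Fairness for every node).** *RepSB finds a $(\beta+\epsilon)$-fair, $(K\kappa/\epsilon)^C$-good partition in time $(2m_{\mathcal R})^{\mathrm{poly}(K\kappa/\epsilon)}N^{O(1)}$.*

**Theorem 4.2 (Fairness for almost every node).** *RepSB finds, in time $2^{\operatorname{rank}_\epsilon(\mathcal R)\,\mathrm{poly}(K/\epsilon)}N^{O(1)}$, a $(K/\epsilon)^C$-good partition with $|a_0(\mathcal C_k)-\pi_k|\le\beta+\epsilon$ for all $k$ and*

$$\sum_id_i\,\mathrm{viol}_i^2\le3\epsilon^2\sum_id_i.$$

**Theorem 4.3 (Any representation graph).** *Let $K=2$, $\pi=(\frac12,\frac12)$ and $\beta=0$. A constant number of runs of RepSB finds, in time $2^{\mathrm{poly}(1/\epsilon)}N^{O(1)}$, an $\epsilon^{-C}$-good partition with $|a_0(\mathcal C_1)-\frac12|\le\epsilon$ and $\frac1N\sum_i\rho_i\ge0.4$.*

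A simpler algorithm, based on trees, has a better exponent than Theorem 4.1. It loses a factor $\ln N$ and gives no Cheeger-type bound.

**Theorem 4.4 (Linear exponent).** *A $(\beta+\epsilon)$-fair partition with cut at most $C\ln N\cdot\mathrm{OPT}$ can be found in time $(2Km_{\mathcal R})^{O(\kappa\epsilon^{-2}\ln K)}N^{O(1)}$.*

Gap-ETH [11] asserts that, for some $c>0$, no randomized algorithm running in time $O(2^{cn})$ distinguishes satisfiable 3-CNF formulas with $n$ clauses from those in which every assignment violates at least $cn$ clauses.

**Theorem 4.5 (Lower bounds).** *There are constants $c,\epsilon_0>0$ such that the following hold for instances with $K=2$, $\pi=(\frac12,\frac12)$, $\beta=0$ and $\mathrm{OPT}=0$.*

1. *It is NP-hard to find a partition with cut zero and either $\frac1N\sum_i\mathrm{viol}_i^2<\epsilon_0$ or $\frac1N\sum_i\rho_i>1-\epsilon_0$. Under Gap-ETH, this cannot be done in time $O(2^{cN})$. Both statements hold when $\mathcal R$ is a disjoint union of $4$-cliques with self-loops.*
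2. *Under Gap-ETH, for every sufficiently large constant $\kappa_0$, no algorithm running in time $O(N^{c\kappa_0})$ finds a $\frac15$-fair partition with cut zero on all instances with $\kappa\le\kappa_0$.*

The proofs are in Appendices A and B. For Theorems 4.1–4.3, we show that threshold rounding separates $i$ and $j$ with probability $O(\sqrt{\Delta(i,j)\ln K})$, and that flatness makes all the shares concentrate at once. A Lipschitz extension argument then shows that a labelling meeting the second bound in (4) lies close to the rounded one. Steps 5–7 of Algorithm 2 find such a labelling.

### 4.3 Discussion

The first bound in (4) does not depend on $\mathcal R$ or $\epsilon$, so for that bound fairness costs only running time. Under the Small-Set Expansion Hypothesis, the order $\sqrt{\phi\ln K}$ cannot be improved even when only the cluster sizes are constrained [23]. For protected groups, $m_{\mathcal R}\le\kappa+1$, so Theorem 4.1 is fixed-parameter tractable in $K$, $1/\epsilon$ and the number of groups.

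Any guarantee of the form (4), and any finite approximation ratio, forces cut zero when $\mathrm{OPT}=0$. Theorem 4.5 therefore has three consequences under its hypotheses. The exponent in Theorem 4.4 has the right order in $\kappa$. The exponential dependence on the rank in Theorem 4.2 is necessary. The constant $0.4$ in Theorem 4.3 cannot be brought arbitrarily close to one.

Theorem 4.2 also supports the intuition behind the low rank heuristic of [12]: to treat most nodes fairly, only the leading eigenvectors of $\mathcal R$ need to be controlled.

The next corollary states the main result in the terms of [12], where the ratio-cut sums the boundary of each cluster divided by its size. It follows because every returned cluster has at least $N/(2K)$ nodes and $\rho_i\ge(1-K\epsilon)/(1+K\epsilon)$.

**Corollary 4.1 (Ratio-cut).** *Fix $K$, $\epsilon<1/(2K)$ and $c>0$, and suppose $\min_id_i\ge cN$. If some partition into $K$ equal clusters satisfies the representation constraint, then in polynomial time one can find a partition with $\rho_i\ge1-2K\epsilon$ for every $i$, whose ratio-cut is within a factor $O(\sqrt{\ln N})$ of that of the best such partition.*

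Lemma 3.1 does not depend on the objective, so it also applies outside clustering. The following improves on the ratio $0.843$ and the time $N^{\mathrm{poly}(\ln m/\epsilon)}$ of [1].

**Corollary 4.2 (Max-Cut with side constraints).** *Let $F_1,\dots,F_m\subseteq\mathcal V$ and integers $b_1,\dots,b_m$ be given. Suppose some set $S^*$ with $|S^*\cap F_s|=b_s$ for all $s$ cuts $W^*$ edges. In time $(2m)^{\mathrm{poly}(1/\epsilon)}N^{O(1)}$, one can find a set $S$ with $\big||S\cap F_s|-b_s\big|\le\epsilon N$ for all $s$ that cuts at least $(0.85-\epsilon)W^*$ edges.*

## 5 Conclusion

We showed that individual representation constraints can be enforced on arbitrary similarity graphs with the classical guarantees of unconstrained partitioning. We also identified the parameters of $\mathcal R$ that govern the cost of doing so. The results concern new algorithms, not the spectral algorithms of [12], and the exponents in RepSB are far too large for practical use. Three questions remain open: **(i)** whether the bounds (4) can be reached in the time of Theorem 4.4, **(ii)** whether $\Lambda$ can be made an absolute constant, and **(iii)** what the best constant in Theorem 4.3 is.

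## References

1. S. Abbasi-Zadeh, N. Bansal, G. Guruganesh, A. Nikolov, R. Schwartz, M. Singh. Sticky Brownian rounding and its applications to constraint satisfaction problems. SODA, 2020.
2. R. Andersen, K. Lang. An algorithm for improving graph partitions. SODA, 2008.
3. S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.
4. S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. J. ACM, 2009.
5. B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
6. Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*, Vol. 1. AMS, 2000.
7. A. Chang, A. Naor, K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931. Conference version: Optimal rounding for sparsest cut, STOC, 2025.
8. M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. SODA, 2011.
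9. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NeurIPS, 2017.
10. M. Dinitz, A. Srinivasan, L. Tsepenekas, A. Vullikanti. Fair disaster containment via graph-cut problems. AISTATS, 2022.
11. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016. Also P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
12. S. Gupta, A. Dukkipati. Consistency of constrained spectral clustering under graph induced fair planted partitions. NeurIPS, 2022. arXiv:2105.03714.
13. V. Guruswami, A. K. Sinop. Faster SDP hierarchy solvers for local rounding algorithms. FOCS, 2012.
14. T. Inamdar, D. Lokshtanov, S. Saurabh, V. Surianarayanan. Parameterized complexity of fair bisection: FPT-approximation meets unbreakability. arXiv:2308.10657.
15. J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
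16. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.
17. M. Kleindessner, S. Samadi, P. Awasthi, J. Morgenstern. Guarantees for spectral clustering with fairness constraints. ICML, 2019.
18. A. Kolla. Spectral algorithms for unique games. Computational Complexity, 2011.
19. J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.
20. Y. Li. A sharp higher-order Cheeger inequality. arXiv:2609.35369.
21. J. Li, Y. Wang, A. Merchant. Spectral normalized-cut graph partitioning with fairness constraints. arXiv:2307.12065.
22. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.
23. P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC, 2012.
24. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
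25. T. J. Schaefer. The complexity of satisfiability problems. STOC, 1978.

## A Proof of Theorems 4.1–4.5

Besides standard concentration inequalities, the algorithmic results use four published theorems.

**(F1)** [7] If $\Delta$ is a squared Euclidean distance on $N$ points that obeys the triangle inequality, then there are Euclidean vectors $h_j$ with $\Delta(i,j)\le\|h_i-h_j\|\le C\sqrt{\ln N}\,\Delta(i,j)$.

**(F2)** (Kirszbraun; see [6].) A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

**(F3)** [24] For $K=2$ and any point of the relaxation in Section 2, threshold rounding satisfies $\mathrm P(x_i\ne x_j)\ge0.85\,\Delta(i,j)$. This is the computer-assisted inequality behind the Max-Bisection ratio of [24]. We use it only in Theorem 4.3 and Corollary 4.2.

**(F4)** [22] In polynomial time one can compute a distribution on polynomially many trees with leaf set $\mathcal V$, with the following properties. The weight of a tree edge is the number of edges of $\mathcal G$ across the corresponding bipartition of the leaves. Tree nodes are mapped to nodes of $\mathcal G$, with the leaves fixed, and each tree edge of positive weight is mapped to a path between the images of its ends. The expected total weight routed over any edge of $\mathcal G$ is at most $C\ln N$.

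The following three lemmas are proved in Appendix B. The first bounds the cut of the rounded labelling.

**Lemma A.1.** *For any point, threshold rounding satisfies $\mathrm P(x_i\ne x_j)\le C\sqrt{\Delta(i,j)\ln K}$.*

The second shows that a flat point preserves many statistics at once.

**Lemma A.2.** *Let $\gamma,\zeta\in(0,1/2)$, $\delta=\gamma^4$ and $\tau=\gamma^4/(2\ln(2mK/\zeta))$. Let $f_1,\dots,f_m\in\mathbb R^{\mathcal V}$ satisfy $\|f_s\|_\mu\le1$. If $x$ is drawn from a flat point by threshold rounding, then with probability at least $1-2\zeta$,*

$$|\langle f_s,\mathbf 1_{\{x=k\}}-y_{\cdot k}\rangle_\mu|\le6\sqrt{K\gamma/\zeta}\qquad\text{for all }s,k.$$

The third turns a square root bound into a linear one by changing few labels.

**Lemma A.3.** *Let $\Delta$ be as in (F1), and let $x$ be a random labelling with $\mathrm P(x_i\ne x_j)\le A\sqrt{\Delta(i,j)}$ for all $i,j$. For every $\gamma\in(0,1)$, there is a random labelling $x'$, coupled with $x$, such that for all $i,j$,*

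$$\mathrm P(x'_j\ne x_j)\le\gamma,\qquad\mathrm P(x'_i\ne x'_j)\le CA^2\gamma^{-3/2}\sqrt{K\ln N}\,\Delta(i,j).$$

Together they give the guarantee from which Theorems 4.1–4.3 follow.

**Lemma A.4.** *The output of RepSB differs from the labelling $x$ of Step 4 on a set of $\mu$-measure at most $400\gamma$. For any fixed $f_1,\dots,f_m$ with $\|f_s\|_\mu\le1$, with probability at least $0.95$ the output is $(K/\eta)^C$-good and*

$$|\langle f_s,\mathbf 1_{\mathcal C_k}-y_{\cdot k}\rangle_\mu|\le\eta\qquad\text{for all }s,k.\tag{5}$$

*Proof.* By Lemma 3.1, Step 3 stops at some $W\le\mathrm{OPT}$ with a flat point of $\mathcal K(W)$. Step 6 changes the label of $j$ only if $1-z_{j,x_j}\ge1/4$. The constraint in Step 5 then gives the first claim.

Apply Lemma A.2 with $\zeta=1/100$. By the Cauchy–Schwarz inequality, with probability at least $0.98$ the left side of (5) is at most $60\sqrt{K\gamma}+\sqrt{400\gamma}\le\eta$ for all $s,k$.

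Step 6 separates $i$ and $j$ only if $\vartheta$ lies between $z_{ik}$ and $z_{jk}$ for some $k$. For a uniform $\vartheta$, this has probability at most $4\|z_i-z_j\|_1$. Thus the returned cut is at most $8$ times the value of the linear program.

The labelling $x$ is feasible for that program. By Lemma A.1, (2) and the Cauchy–Schwarz inequality, its expected cut is at most $C\sqrt{W|\mathcal E|\ln K}$.

Now take $x'$ from Lemma A.3 with $A=C\sqrt{\ln K}$. Its expected cut is at most $(K/\eta)^C\sqrt{\ln N}\,W$. By Markov's inequality, it is feasible for the program with probability at least $0.99$.

Each of the two cuts is at most $100$ times its expectation with probability at least $0.99$. A union bound completes the proof. ∎

### A.1 Proof of Theorem 4.1

Take $\mu_j=\max_sa_{sj}/\kappa$, $m=m_{\mathcal R}$ and $\eta=\epsilon/\sqrt\kappa$. For each distinct $a_s$, let $f_{sj}=a_{sj}/(\mu_j\sqrt\kappa)$. Since $a_{sj}\le\kappa\mu_j$,

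$$\|f_s\|_\mu^2=\sum_j\frac{a_{sj}^2}{\kappa\mu_j}\le\sum_ja_{sj}=1.$$

Inequality (5) now reads $|a_s(\mathcal C_k)-\langle a_s,y_{\cdot k}\rangle|\le\epsilon$. By (3), the output is $(\beta+\epsilon)$-fair. Lemma A.4 bounds its cut, and Remark 2 bounds the time. ∎

### A.2 Proof of Theorem 4.2

Let $\nu_i=d_i/\sum_jd_j$. The matrix $T=(a_{ij})_{i,j\in[N]}$ is self-adjoint for $\langle\cdot,\cdot\rangle_\nu$, with eigenvalues in $[-1,1]$. Let $\Pi$ be the orthogonal projection onto the span of its $r=\operatorname{rank}_\epsilon(\mathcal R)\ge1$ eigenvectors with eigenvalues of absolute value above $\epsilon$. Choose a $\frac12$-net of the unit sphere of this span, of size at most $5^r$.

Take $\mu=(\nu+a_0)/2$, $m=5^r+1$ and $\eta=\epsilon/\sqrt{8K}$. As test functions, use $a_0/(\sqrt2\mu)$ and $\varphi\nu/(\sqrt2\mu)$ for $\varphi$ in the net, with all operations entrywise. They have $\mu$-norm at most one, because $\nu\le2\mu$ and $a_0\le2\mu$.

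Put $w_k=\mathbf 1_{\mathcal C_k}-y_{\cdot k}$, and suppose the conclusion of Lemma A.4 holds. The first test function gives $|\langle a_0,w_k\rangle|\le\sqrt2\eta\le\epsilon$, which with (3) bounds the cluster sizes. The others give $\|\Pi w_k\|_\nu\le2\sqrt2\eta$.

By (3), $\mathrm{viol}_i\le\max_k|(Tw_k)_i|$. Also $\sum_kw_k(j)^2\le2$ for every $j$. Therefore

$$\sum_i\nu_i\,\mathrm{viol}_i^2\le\sum_k\|Tw_k\|_\nu^2\le\sum_k\big(\|\Pi w_k\|_\nu^2+\epsilon^2\|w_k\|_\nu^2\big)\le8K\eta^2+2\epsilon^2=3\epsilon^2.$$

The cut and time bounds follow from Lemma A.4 and Remark 2. ∎

### A.3 Proof of Theorem 4.3

Take $\mu=\frac12a_0+\frac1{2N}\sum_{i=1}^Na_i$, $m=1$ and $\eta=\epsilon/2$, with the test function $a_0/(\sqrt2\mu)$. By Lemma A.4, the bounds on the cut and the sizes hold with probability at least $0.95$.

For the labelling $x$ of Step 4, let $b_i=|a_i(x=1)-a_i(x=2)|$. Since $\beta=0$, constraint (2) says that $\sum_ja_{ij}v_{jk}=v_0/2$. Hence

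$$\sum_{j,l}a_{ij}a_{il}\Delta(j,l)=1-\sum_{k=1}^2\Big\|\sum_ja_{ij}v_{jk}\Big\|^2=\frac12.$$

By (F3),

$$\mathrm E\,b_i^2=1-2\sum_{j,l}a_{ij}a_{il}\,\mathrm P(x_j\ne x_l)\le0.15.$$

With probability at least $1/16$, the average of the $b_i^2$ is thus at most $0.16$, and so the average of the $b_i$ is at most $0.4$.

Let $U$ be the set of nodes relabelled in Step 6. Relabelling raises the average of the $b_i$ by at most $\frac2N\sum_ia_i(U)\le4\mu(U)\le1600\gamma\le0.02$. Finally, $\rho_i=(1-b_i)/(1+b_i)$ is convex and decreasing in $b_i$. The average balance of the output is therefore at least $0.58/1.42>0.4$.

One run succeeds with probability at least $1/16-1/20=1/80$. Make $100$ runs, and return the output of least cut among those that meet the size and balance conditions. ∎

### A.4 Proof of Theorem 4.4

For a tree from (F4), define the cost of a labelling of its nodes as the total weight of the edges whose ends have different labels. This cost is at least the cut in $\mathcal G$ of the labelling of the leaves, since the tree path of every cut edge contains such a tree edge.

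Conversely, give each tree node the label of its image under an optimal $\beta$-fair partition. A tree edge that contributes to the cost is then routed over a cut edge of $\mathcal G$. So in some tree this labelling costs at most $C\ln N\cdot\mathrm{OPT}$.

Let $\mu$ be as in Section A.1, and let $t=\lceil\kappa\ln(8Km_{\mathcal R})/(2\epsilon^2)\rceil$. Root the tree, and repeatedly delete a lowest node whose still attached subtree has $\mu$-measure above $1/t$. This deletes at most $t$ nodes and leaves components of measure at most $1/t$.

For each tree and each of the at most $K^t$ labellings of its deleted nodes, solve the following linear program. The variables are a label distribution $y_{j\cdot}$ for each tree node and a consistent joint distribution for each tree edge. The deleted nodes have their prescribed labels, and (3) holds. The objective is the expected cost. The least value found is at most $C\ln N\cdot\mathrm{OPT}$.

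Sample labels from the best solution, going down from the root and drawing each node conditionally on its parent. This reproduces all node and edge distributions. The components are independent, because the deleted nodes have deterministic labels.

Up to a constant, $a_s(\mathcal C_k)$ is thus a sum of independent terms, one in $[0,a_s(S)]$ for each component $S$. Since $\sum_Sa_s(S)^2\le\max_Sa_s(S)\le\kappa/t$, Hoeffding's inequality bounds the probability that some share deviates from its mean by more than $\epsilon$ by $2Km_{\mathcal R}e^{-2\epsilon^2t/\kappa}\le1/4$. The cost exceeds four times its mean with probability at most $1/4$. ∎

### A.5 Proof of Theorem 4.5

Replace each clause of a 3-CNF formula by a constant-size gadget of positive 1-in-3 clauses [25]. This gives constants $c_0,\alpha>0$ and the following promise problem. Given $n$ clauses, each asking that exactly one of three variables be true, decide whether all can be satisfied or every assignment violates at least $\alpha n$. The problem is NP-hard by the PCP theorem. Under Gap-ETH, it has no $O(2^{c_0n})$-time algorithm.

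For each clause, create a *quadruple* of nodes: a copy of each of its three variables and a copy of a special symbol $\top$. In $\mathcal G$, join all copies of each variable, and all copies of $\top$, by a path.

A partition with cut zero defines an assignment in which the variables on the side of $\top$ are true. A clause is satisfied exactly when its quadruple is split evenly.

*Part 1.* Let $\mathcal R$ consist of a clique with self-loops on each quadruple, so $N=4n$. A satisfying assignment gives a $0$-fair partition with cut zero. In the other case, every partition with cut zero has at least $\alpha N$ nodes with $\mathrm{viol}_i\ge1/4$ and $\rho_i\le1/3$. Take $\epsilon_0=\alpha/16$ and $c\le c_0/4$.

*Part 2.* Let $B=\lfloor\alpha(\kappa_0-1)/8\rfloor$, and assume $n\ge B$. Put $L=\lceil n/B\rceil$ and $\ell=\lceil\alpha L/4\rceil$. After repeating fewer than $B$ clauses, divide the quadruples into $B$ batches of size $L$.

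For each set $J$ of $\ell$ quadruples from one batch, add two *test nodes*. They are isolated in $\mathcal G$, and in $\mathcal R$ they are joined to the $4\ell$ nodes of $J$. The graph $\mathcal R$ has no other edges. Test nodes have degree $4\ell$, and all other nodes have degree $2\binom{L-1}{\ell-1}$. Hence

$$\kappa\le1+\frac{4BL}{4\ell}+\frac{2B\binom L\ell}{2\binom{L-1}{\ell-1}}=1+\frac{2BL}\ell\le\kappa_0,\qquad N\le4BL+2B\,2^L=O(2^{n/B}).$$

Given a satisfying assignment, put the two test nodes of each pair on opposite sides. Every neighborhood, and $\mathcal V$ itself, is then a union of evenly split quadruples and pairs. This partition is $0$-fair and has cut zero.

In the other case, take any partition with cut zero. Some batch has at least $\alpha n/B\ge\alpha L/2$ unevenly split quadruples, and at least $\ell$ of these lean to the same side. The corresponding test nodes have at least $3/4$ of their representatives on that side. So the partition is not $\frac15$-fair.

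For large $\kappa_0$, we have $\kappa_0/B\le16/\alpha$. An $O(N^{c\kappa_0})$-time algorithm with $c\le c_0\alpha/16$ would therefore solve the promise problem in time $O(2^{c_0n})$. ∎

### A.6 Proof of Corollary 4.2

We may assume $N\ge2/\epsilon$, since otherwise exhaustive search suffices. Take $K=2$ and $\mu=a_0$. Replace (2) by $\sum_{ij\in\mathcal E}\Delta(i,j)\ge W$ and $\sum_{j\in F_s}y_{j1}=b_s$ for all $s$. Put $\zeta=\epsilon^2/32$, define $\gamma$ by $6\sqrt{2\gamma/\zeta}=\epsilon/2$, and take $\delta,\tau$ from Lemma A.2.

By Lemma 3.1, the largest integer $W$ for which Branch returns a point satisfies $W\ge W^*$. Round that point. By (F3), the expected cut is at least $0.85W$. By Lemma A.2 with $f_s=\mathbf 1_{F_s}$, the event $\mathcal A$ that all constraints hold up to $\epsilon N/2$ has probability at least $1-2\zeta$.

If $W\ge\epsilon|\mathcal E|/8$, then $\mathrm E[\mathrm{cut}\cdot\mathbf 1_{\mathcal A}]\ge0.85W-2\zeta|\mathcal E|\ge(0.85-\epsilon/2)W$. Since the cut is at most $|\mathcal E|$, with probability at least $\epsilon^2/16$ the event $\mathcal A$ holds and the cut is at least $(0.85-\epsilon)W$.

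If $W<\epsilon|\mathcal E|/8$, take an outcome in $\mathcal A$ and flip a uniformly random set of $\lfloor\epsilon N/2\rfloor$ nodes. Each edge is then cut with probability at least $\epsilon/4$. So the cut exceeds $W$ with probability at least $\epsilon/8$.

In both cases, $O(\epsilon^{-2})$ repetitions suffice. ∎

## B Proof of technical lemmas

### B.1 Proof of Lemma 3.1

Let $(y^*,X^*)$ and $(y,X)$ be points with covariances $\Sigma^*$ and $\Sigma$. Their convex combination with weights $1-s$ and $s$ has covariance

$$(1-s)\Sigma^*+s\Sigma+s(1-s)D^{1/2}(y-y^*)(y-y^*)^\top D^{1/2}\ \succeq\ (1-s)\Sigma^*+s\Sigma.\tag{6}$$

Since $\ln\det$ is monotone and concave, the objective in Step 2 is concave.

Now let $(y^*,X^*)$ be the maximizer over $\mathcal K$, and let $(y,X)\in\mathcal K$. By (6) and optimality,

$$\ln\det\big(\tau I+\Sigma^*+s(\Sigma-\Sigma^*)\big)\le\ln\det(\tau I+\Sigma^*)\qquad(0\le s\le1).$$

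Differentiating at $s=0$ gives $\operatorname{tr}\big((\tau I+\Sigma^*)^{-1}(\Sigma-\Sigma^*)\big)\le0$. Put $M=\Sigma^*(\tau I+\Sigma^*)^{-1}$, so that $\tau(\tau I+\Sigma^*)^{-1}=I-M$. Then

$$\operatorname{tr}\Sigma\le\operatorname{tr}\Sigma^*-\operatorname{tr}(M\Sigma^*)+\operatorname{tr}(M\Sigma).\tag{7}$$

Suppose the maximizer is not flat. Summing over the eigenvalues $\lambda$ of $\Sigma^*$,

$$\operatorname{tr}(M\Sigma^*)=\sum_\lambda\frac{\lambda^2}{\lambda+\tau}\ge\frac12\sum_{\lambda>\tau}\lambda>\frac\delta2.$$

The eigenvalues $\lambda/(\lambda+\tau)$ of $M$ are at most one, and at most $\delta/8$ on the kernel of $P$. Thus $M\preceq P+\frac\delta8I$. Every point of every $\mathcal K_z$ therefore has $\operatorname{tr}(M\Sigma)\le\delta/4$. By (7),

$$\max_{\mathcal K_z}\operatorname{tr}\Sigma\le\max_{\mathcal K}\operatorname{tr}\Sigma-\frac\delta4\qquad\text{whenever }\mathcal K_z\ne\emptyset.$$

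As $0\le\operatorname{tr}\Sigma\le1$, nonempty sets occur only up to depth $4/\delta$.

The rank $q$ of $P$ is at most $8/(\delta\tau)$. As the net, take the points of a cubic grid of spacing $\sqrt{\delta/(8q)}$ that lie in the unit ball. Rounding coordinates toward zero shows that this is a $\sqrt{\delta/8}$-net, and a volume comparison bounds its size by $(C/\sqrt\delta)^q$. This gives the bound on the number of calls.

Finally, an integral point has $\Sigma=0$ and $\|D^{1/2}y\|=1$. If it lies in $\mathcal K$, it lies in $\mathcal K_z$ for a net point $z$ nearest to $PD^{1/2}y$. The branch that follows this point never becomes empty and has bounded depth, so it ends at a flat point. Hence the algorithm does not fail. ∎

### B.2 Proof of Lemma A.1

Let $t_k=\|v_{ik}-v_{jk}\|$ and $t=(\sum_kt_k^2)^{1/2}=\sqrt{2\Delta(i,j)}$. Let $q_k$ be the probability that exactly one of $i,j$ passes test $k$. If $x_i\ne x_j$, then for some $k$ both nodes fail all earlier tests and exactly one passes test $k$. By independence,

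$$\mathrm P(x_i\ne x_j)\le\sum_k\min(r_{ik},r_{jk})\,q_k.\tag{8}$$

Fix $k$ and suppose that $0<r_{ik}\le r_{jk}$. The other order is symmetric.

Replacing $\theta_{jk}$ by $\theta=\theta_{ik}$ changes the outcome for $j$ with probability $|p_{ik}-p_{jk}|$. Let $\alpha$ be the angle between $\bar u_{ik}$ and $\bar u_{jk}$, and project $g_k$ onto a plane containing both. With the common threshold $\theta$, the tests can disagree only if this projection has length at least $|\theta|$, which has probability $e^{-\theta^2/2}$. Given the length, the two tests pass on arcs that differ by a rotation through $\alpha$. They therefore disagree with conditional probability at most $\alpha/\pi$. Writing $\Gamma(p)=\exp(-\Phi^{-1}(p)^2/2)$, we obtain

$$r_{ik}q_k\le r_{ik}|p_{ik}-p_{jk}|+\frac\alpha\pi\,r_{ik}\Gamma(p_{ik}).\tag{9}$$

*First term of (9).* It is at most $|y_{ik}-y_{jk}|+p_{jk}(r_{jk}-r_{ik})$. Here $|y_{ik}-y_{jk}|\le(\sqrt{y_{ik}}+\sqrt{y_{jk}})t_k$, and these bounds sum over $k$ to at most $2t$.

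Since $\sqrt{r_{jk}}$ is the norm of the concatenation of the $v_{jl}$ with $l\ge k$, we have $\sqrt{r_{jk}}-\sqrt{r_{ik}}\le t$. Thus

$$p_{jk}(r_{jk}-r_{ik})\le\frac{2t\,y_{jk}}{\sqrt{r_{jk}}}\le4t\big(\sqrt{r_{jk}}-\sqrt{r_{j,k+1}}\big).$$

This telescopes. Allowing for both orders of $i$ and $j$, the first terms contribute at most $10t$ to (8).

*Second term of (9).* The function $\Gamma$ is a multiple of the Gaussian isoperimetric profile. It is concave and symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $\Gamma(p)\le Cp\sqrt{\ln(e/p)}$. Concavity gives $r_{ik}\Gamma(p_{ik})\le\Gamma(y_{ik})$, so the term vanishes if $y_{ik}\in\{0,1\}$. Otherwise,

$$\frac\alpha\pi\le\frac12\|\bar u_{ik}-\bar u_{jk}\|\le\frac{\|u_{ik}-u_{jk}\|}{\|u_{ik}\|}\le\frac{t_k}{\sqrt{y_{ik}(1-y_{ik})}}.$$

For $y\le1/2$, we have $\Gamma(y)/\sqrt{y(1-y)}\le C\sqrt{y\ln(e/y)}$. The same holds for $y>1/2$, because the left side is symmetric and the right side is increasing. Moreover, $\sum_ky_{ik}\ln(e/y_{ik})\le1+\ln K$, and likewise for $j$. By the Cauchy–Schwarz inequality, the second terms contribute at most $Ct\sqrt{1+\ln K}$ to (8). ∎

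### B.3 Proof of Lemma A.2

The labelling $x$ is a function of the variables $Z_{jk}=\langle g_k,u_{jk}\rangle$, since a test with $u_{jk}=0$ is deterministic. The Gaussian vector $(\sqrt{\mu_j}Z_{jk})$ has as its covariance the block diagonal part of $\Sigma$, with one block for each $k$.

By flatness, $\Sigma=\Sigma'+\Sigma''$ with $0\preceq\Sigma'\preceq\tau I$, $\Sigma''\succeq0$ and $\operatorname{tr}\Sigma''\le\delta$. Passing to block diagonal parts preserves these properties. We may therefore realize $Z$ as $Z'+Z''$, where

$$\xi=(\sqrt{\mu_j}Z'_{jk})\ \text{ is Gaussian with covariance}\preceq\tau I,\qquad\mathrm E\sum_{j,k}\mu_j(Z''_{jk})^2\le\delta.$$

*Smoothed tests.* Let $\omega=\gamma^{3/2}$ and $\sigma_{jk}=\|u_{jk}\|$. Define

$$S_{jk}=\begin{cases}0&\text{if }y_{jk}\le\gamma,\\ 1&\text{if }y_{jk}\ge1-\gamma,\\ \min\{1,\ (\sigma_{jk}\theta_{jk}-Z'_{jk})_+/\omega\}&\text{otherwise,}\end{cases}\qquad\tilde x_{jk}=S_{jk}\prod_{l<k}(1-S_{jl}).$$

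Call $(j,k)$ *intermediate* in the third case. Call node $j$ *bad* if $y_{j,x_j}\le\gamma$, or if some intermediate pair $(j,k)$ has $|Z_{jk}-\sigma_{jk}\theta_{jk}|\le2\omega$ or $|Z''_{jk}|>\omega$.

Suppose $j$ is not bad. Then each intermediate $S_{jk}$ equals the outcome of the true test. Also, no $l\ne x_j$ has $y_{jl}\ge1-\gamma$. It follows that $S_{jl}=0$ for $l<x_j$ and $S_{j,x_j}=1$. Hence $\tilde x_{jk}=\mathbf 1\{x_j=k\}$ for every $k$.

*Few nodes are bad.* Let $b$ be the $\mu$-measure of the set of bad nodes. We have $\mathrm P(y_{j,x_j}\le\gamma)\le K\gamma$. An intermediate pair has $\sigma_{jk}^2\ge\gamma/2$, so the bound on the Gaussian density gives $\mathrm P(|Z_{jk}-\sigma_{jk}\theta_{jk}|\le2\omega)\le3\gamma$. With Markov's inequality for $Z''$,

$$\mathrm E\,b\le K\gamma+3K\gamma+\delta/\omega^2\le5K\gamma.$$

For every $k$, we have $\|\mathbf 1_{\{x=k\}}-\tilde x_{\cdot k}\|_\mu\le\sqrt b$. Taking expectations gives $\|y_{\cdot k}-\mathrm E\tilde x_{\cdot k}\|_\mu\le\sqrt{5K\gamma}$. Also, $b\le5K\gamma/\zeta$ with probability at least $1-\zeta$.

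*Concentration.* Each $\tilde x_{jk}$ is a product of at most $K$ factors in $[0,1]$, and each factor is $1/\omega$-Lipschitz in its own variable $Z'_{jl}$. Thus $\xi\mapsto\tilde x_{\cdot k}$ is $\sqrt K/\omega$-Lipschitz from the Euclidean norm to $\|\cdot\|_\mu$. Consequently, $\langle f_s,\tilde x_{\cdot k}\rangle_\mu$ is a $\sqrt{K\tau}/\omega$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives

$$\mathrm P\Big(|\langle f_s,\tilde x_{\cdot k}-\mathrm E\tilde x_{\cdot k}\rangle_\mu|>\sqrt{K\gamma}\Big)\le2e^{-\gamma^4/(2\tau)}=\frac\zeta{mK}.$$

By a union bound, with probability at least $1-2\zeta$ all the deviations in the lemma are at most

$$\sqrt{5K\gamma/\zeta}+\sqrt{K\gamma}+\sqrt{5K\gamma}\le6\sqrt{K\gamma/\zeta}.\qquad∎$$

### B.4 Proof of Lemma A.3

We use the standard approximation of a uniformly continuous map by a Lipschitz map [6]. Let $\mathcal H$ be the Hilbert space of $\mathbb R^K$-valued functions of $x$, with $\|\psi\|_{\mathcal H}^2=\mathrm E\|\psi\|^2$. Let $e_j\in\mathcal H$ be the standard basis vector indexed by $x_j$. With $h_j$ from (F1),

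$$\|e_i-e_j\|_{\mathcal H}=\sqrt{2\,\mathrm P(x_i\ne x_j)}\le\sqrt{2A}\,\|h_i-h_j\|^{1/4}.$$

Put $\varrho=\sqrt\gamma/6$ and $s=\varrho^4/(4A^2)$, so that $\sqrt{2A}\,s^{1/4}=\varrho$. Choose a maximal set $U$ of nodes whose vectors $h_j$ are pairwise at distance at least $s$. On $U$, the map $h_j\mapsto e_j$ is $(\varrho/s)$-Lipschitz. By (F2), there are $\psi_j\in\mathcal H$, for all $j\in\mathcal V$, with $\psi_j=e_j$ on $U$ and

$$\|\psi_i-\psi_j\|_{\mathcal H}\le\frac\varrho s\|h_i-h_j\|\le CA^2\gamma^{-3/2}\sqrt{\ln N}\,\Delta(i,j).\tag{10}$$

For every $j$, some $l\in U$ has $\|h_j-h_l\|<s$. Therefore

$$\|\psi_j-e_j\|_{\mathcal H}\le\|\psi_j-\psi_l\|_{\mathcal H}+\|e_l-e_j\|_{\mathcal H}\le2\varrho.$$

Draw $\vartheta$ uniformly from $[1/3,2/3]$, independently of $x$. Let $x'_j$ be the least $k$ such that coordinate $k$ of $\psi_j$ exceeds $\vartheta$, or $1$ if there is none.

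If $\|\psi_j-e_j\|<1/3$ at the sampled $x$, then $x'_j=x_j$. Markov's inequality gives $\mathrm P(x'_j\ne x_j)\le36\varrho^2=\gamma$.

If $x'_i\ne x'_j$, then $\vartheta$ lies between two corresponding coordinates of $\psi_i$ and $\psi_j$. Hence

$$\mathrm P(x'_i\ne x'_j)\le3\,\mathrm E\|\psi_i-\psi_j\|_1\le3\sqrt K\,\|\psi_i-\psi_j\|_{\mathcal H},$$

and (10) completes the proof. ∎
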